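\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wt}{\widetilde{\w}}

\title{A Short Proof of the Recovery Guarantee for\\ Dual Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual random projection trains a linear classifier on randomly projected data and uses it to
reconstruct the classifier that the full data would have produced. Zhang, Mahdavi, Jin, Yang and Zhu
proved that the reconstruction has small relative error when the data matrix has low rank. Their
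proof combines Fenchel duality with a matrix Bernstein inequality. We give a short, self-contained
proof that needs neither. Monotonicity of the gradient takes the place of duality, and one random
test direction reduces the matrix estimate to two one-dimensional integrals. The proof covers the
whole parameter range of the original theorem, with its constants, and requires fewer projections.
\end{abstract}

\noindent\textbf{Keywords:} Random projection, Recovery error, Monotone gradient, Low rank

\section{Introduction}

Random projection makes a learning problem cheaper by replacing $d$ features with $m\ll d$ random
linear combinations of them. The model learned in this way has only $m$ coefficients, so it does not
directly give weights for the original features. \citet{zhang13} introduced dual random projection
to recover those weights. Their main result (Theorem~2 of their paper) says that, for data of rank
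$r$, the relative error is at most $\varepsilon/(1-\varepsilon)$ with probability $1-\delta$ once
$m\ge 4(r+1)\log(2r/\delta)/\varepsilon^2$.

The original proof has a deterministic part and a probabilistic part. The first forms the Fenchel
duals of the full and the projected problem, relates each dual solution to its primal solution, and
compares the dual objectives in coordinates given by a singular value decomposition. The second is
the Wishart tail bound of \citet{zhu12}. That bound rests on the matrix Laplace transform method of
\citet{tropp12}, and hence on Lieb's concavity theorem, together with a combinatorial estimate of
Gaussian matrix moments of every order. Later work on general convex losses also argues through the
dual \citep{zhang14,yang15,lacotte19,lacotte22}.

We simplify both parts. For the first, we apply monotonicity of the gradient to one pair of points.
For the second, we observe that a symmetric $r\times r$ matrix shows at least $\sqrt3/2$ of its norm
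on at least a $6^{1-r}$ fraction of all directions. It is then enough to control a single random
direction, which is a question about one chi-square variable. The proof invokes no concentration
inequality, scalar or matrix, from the literature.

Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the problem and the algorithm.
Section~\ref{sec:results} states the guarantees, Section~\ref{sec:analysis} proves them, and
Section~\ref{sec:conclusion} comments on their scope.

\section{The Problem}\label{sec:problem}

We are given examples $\x_1,\ldots,\x_n\in\R^d$ with labels $y_i\in\{-1,+1\}$, a differentiable
convex loss $\ell:\R\to\R$, and a parameter $\lambda>0$. The matrix $X=(\x_1,\ldots,\x_n)$ has rank
$r\ge1$ and column space $\mathrm{span}(X)$. Put
\[
  f(\w)=\frac1\lambda\sum_{i=1}^n\ell(y_i\x_i^\top\w).
\]
Let $R\in\R^{d\times m}$ have independent $\mathcal N(0,1)$ entries, and let $S=R/\sqrt m$. After
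division by $\lambda$, the regularized learning problems for the examples $\x_i$ and for their
projections $S^\top\x_i$ are
\begin{equation}\label{eqn:problems}
  \w_*=\arg\min_{\w\in\R^d}\ \frac12\|\w\|^2+f(\w),
  \qquad
  \z_*=\arg\min_{\z\in\R^m}\ \frac12\|\z\|^2+f(S\z).
\end{equation}
Both minimizers exist and are unique by strong convexity. The task is to approximate $\w_*$ after
solving only the second problem. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the
spectral norm of a matrix, and logarithms are natural.

\paragraph{Relationship to Subspace Embeddings}
Like the original proof, ours shows that $S^\top$ nearly preserves inner products on
$\mathrm{span}(X)$. It is well known that $m=O((r+\log(1/\delta))/\varepsilon^2)$ suffices for this,
by a net argument \citep{vershynin18} or by Gaussian comparison and concentration \citep{davidson01}.
We claim no novelty for that order. In their usual forms, however, these two arguments do not give
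the theorem of \citet{zhang13}, whose constant is explicit. A $1/4$-net of $9^r$ points and the
chi-square tail bound $2e^{-mt^2/8}$ require $m\varepsilon^2\ge32(r\log9+\log(2/\delta))$. For
$\delta=0.1$, this is more than the theorem allows for every $r\le10^6$. The bound of
\citet{davidson01} requires $m\varepsilon^2\ge4(\sqrt r+\sqrt{2\log(2/\delta)})^2$, which is too
large at $r=1$ for every $\delta$.

Our argument is an averaged form of the net argument, with one random vector in place of the net.
Estimating an extreme eigenvalue from a random unit vector goes back at least to \citet{dixon83}.
Averages over test vectors also replace suprema in \citet{barvinok02} and in the PAC-Bayesian
covariance bounds of \citet{oliveira16} and \citet{zhivotovskiy24}.

\section{Algorithm}\label{sec:algorithm}

Algorithm~1 of \citet{zhang13} computes $\z_*$, sets $\widehat\alpha_i=\ell'(y_i\x_i^\top S\z_*)$,
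and returns
\begin{equation}\label{eqn:wt}
  \wt=-\frac1\lambda\sum_{i=1}^n\widehat\alpha_iy_i\x_i=-\nabla f(S\z_*).
\end{equation}
The method is named for the fact that the $\widehat\alpha_i$ solve a dual problem. We use only the
last expression in~\eqref{eqn:wt}, which follows from the chain rule. This way of writing the output
appears in \citet{lacotte19} and \citet{lacotte22}.

Algorithm~2 of \citet{zhang13} refines the output using the same $S$. In our notation, it starts from
$\wt^0=\mathbf 0$ and computes, for $t=1,\ldots,T$,
\begin{equation}\label{eqn:iter}
  \z^t_*=\arg\min_{\z\in\R^m}\ \frac12\|\z+S^\top\wt^{t-1}\|^2+f(S\z+\wt^{t-1}),
  \qquad
  \wt^t=-\nabla f(S\z^t_*+\wt^{t-1}).
\end{equation}

\section{Main Results}\label{sec:results}

\begin{thm}\label{thm:main}
Let $0<\varepsilon\le1/2$ and $0<\delta<1$. The vector $\wt$ in~\eqref{eqn:wt} satisfies
\[
  \|\wt-\w_*\|\le\frac{\varepsilon}{1-\varepsilon}\|\w_*\|
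\]
with probability at least $1-\delta$, provided
\begin{equation}\label{eqn:m}
  m\ge\frac{7}{\varepsilon^2}\Big((r-1)\log6+\log\frac1\delta\Big).
\end{equation}
In particular, this holds provided
\begin{equation}\label{eqn:m-old}
  m\ge\frac{(r+1)\log(2r/\delta)}{c\,\varepsilon^2},\qquad c=0.27.
\end{equation}
\end{thm}

Theorem~2 of \citet{zhang13} asserts this bound under~\eqref{eqn:m-old} for some constant $c\ge1/4$,
and their proof gives $c=2-\sqrt3<0.27$. Theorem~\ref{thm:main} therefore contains their result with
either value of $c$. The same argument yields their guarantee for the iterative method (their
Theorem~5).

\begin{thm}\label{thm:iter}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-\delta$ the iterates
in~\eqref{eqn:iter} satisfy
\[
  \|\wt^T-\w_*\|\le\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^T\|\w_*\|
  \qquad\text{for all }T\ge1.
\]
\end{thm}

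\section{Analysis}\label{sec:analysis}

We need two facts about $f$. Its gradient takes values in $\mathrm{span}(X)$, and by convexity the
gradient is monotone:
\begin{equation}\label{eqn:mono}
  (\nabla f(\p)-\nabla f(\q))^\top(\p-\q)\ge0\qquad\text{for all }\p,\q\in\R^d.
\end{equation}
Let the columns of $U\in\R^{d\times r}$ be a fixed orthonormal basis of $\mathrm{span}(X)$, and put
$H=U^\top(SS^\top-I)U$. Then
\begin{equation}\label{eqn:H}
  \p^\top(I-SS^\top)\q\le\|H\|\,\|\p\|\,\|\q\|\qquad\text{for all }\p,\q\in\mathrm{span}(X).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Randomness enters only through the following lemma, which we prove in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:H}
For $0<\varepsilon\le1/2$, we have $\Pr\{\|H\|>\varepsilon\}\le6^{r-1}e^{-m\varepsilon^2/7}$.
\end{lemma}

Under~\eqref{eqn:m} this probability is at most $\delta$, so suppose that $\|H\|\le\varepsilon$.
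Setting the gradients in~\eqref{eqn:problems} to zero gives $\w_*=-\nabla f(\w_*)$ and
$\z_*=S^\top\wt$. Hence $\wt=-\nabla f(SS^\top\wt)$. With $\e=\wt-\w_*$, monotonicity at the points
$SS^\top\wt$ and $\w_*$ reads
\begin{equation}\label{eqn:key}
  \e^\top(SS^\top\wt-\w_*)\le0.
\end{equation}
Both $\e$ and $\wt$ lie in $\mathrm{span}(X)$, so~\eqref{eqn:key} and~\eqref{eqn:H} give
\[
  \|\e\|^2\le\e^\top(I-SS^\top)\wt\le\varepsilon\|\e\|\,\|\wt\|
  \le\varepsilon\|\e\|\,(\|\e\|+\|\w_*\|).
\]
Thus $(1-\varepsilon)\|\e\|\le\varepsilon\|\w_*\|$. The arithmetic showing that~\eqref{eqn:m-old}
implies~\eqref{eqn:m} is in Appendix~\ref{app:m}. \qed

\medskip
Up to a change of coordinates, \eqref{eqn:key} is the inequality that \citet{zhang13} obtain from the
two dual problems. Comparing two first-order conditions is a standard device, used for sketched least
squares by \citet{pilanci16} and \citet{wang17}.

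\subsection{Proof of Theorem~\ref{thm:iter}}

Suppose again that $\|H\|\le\varepsilon$, and write $\e_t=\wt^t-\w_*\in\mathrm{span}(X)$. The
first-order condition in~\eqref{eqn:iter} is $\z_*^t=S^\top(\e_t-\e_{t-1})$, so
\[
  S\z^t_*+\wt^{t-1}-\w_*=\e_t-(I-SS^\top)(\e_t-\e_{t-1}).
\]
Applying~\eqref{eqn:mono} at $S\z_*^t+\wt^{t-1}$ and $\w_*$, and then~\eqref{eqn:H}, we get
\[
  \|\e_t\|^2\le\e_t^\top(I-SS^\top)(\e_t-\e_{t-1})\le\varepsilon\|\e_t\|\,(\|\e_t\|+\|\e_{t-1}\|).
\]
Hence $(1-\varepsilon)\|\e_t\|\le\varepsilon\|\e_{t-1}\|$ for every $t\ge1$, and $\e_0=-\w_*$. \qed

\subsection{Proof of Lemma~\ref{lem:H}}\label{sec:lemma}

Let $\uu$ be a uniformly random unit vector in $\R^r$, independent of $R$, and let
$t=\sqrt3\,\varepsilon/2$. We show that
\begin{equation}\label{eqn:two}
  6^{1-r}\Pr\{\|H\|>\varepsilon\}\ \le\ \Pr\{|\uu^\top H\uu|\ge t\}\ \le\ e^{-m\varepsilon^2/7}.
\end{equation}
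The first inequality comes from conditioning on $R$ and the second from conditioning on $\uu$. In
each case we rescale the variable in a one-dimensional integral.

\paragraph{Conditioning on the matrix}
Fix $R$ with $\|H\|>\varepsilon$. We must show that $|\uu^\top H\uu|\ge t$ with probability at least
$6^{1-r}$. This is clear for $r=1$, so let $r\ge2$. Take an eigenvector $\vv$ of $H$ with eigenvalue
$\pm\|H\|$, and let $\phi\in[0,\pi/2]$ be the angle between $\uu$ and the line $\R\vv$. Since $H$
preserves this line and its orthogonal complement,
\[
  |\uu^\top H\uu|\ge\|H\|(\cos^2\phi-\sin^2\phi)=\|H\|\cos2\phi .
\]
This is at least $t$ whenever $\phi\le\pi/12$. The density of $\phi$ is proportional to
$\sin^{r-2}\phi$, and $\sin(\phi/6)\ge(\sin\phi)/6$ by concavity. Therefore
\[
  \int_0^{\pi/12}\sin^{r-2}\phi\,d\phi
  =\frac16\int_0^{\pi/2}\sin^{r-2}(\phi/6)\,d\phi
  \ge6^{1-r}\int_0^{\pi/2}\sin^{r-2}\phi\,d\phi,
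\]
that is, $\Pr\{\phi\le\pi/12\}\ge6^{1-r}$.

\paragraph{Conditioning on the direction}
Fix $\uu$. Then $R^\top U\uu$ is a standard Gaussian vector in $\R^m$, so
$Q=1+\uu^\top H\uu=\|R^\top U\uu\|^2/m$ has density proportional to $q^{m/2-1}e^{-mq/2}$ on $q>0$.
Replacing $q$ by $(1\pm t)q$ in the two tail integrals gives
\begin{align*}
  \Pr\{Q\ge1+t\}&=(1+t)^{m/2}\,\E\big[e^{-mtQ/2}\mathbf 1_{Q\ge1}\big]
     \le\big((1+t)e^{-t}\big)^{m/2}\Pr\{Q\ge1\},\\
  \Pr\{Q\le1-t\}&=(1-t)^{m/2}\,\E\big[e^{mtQ/2}\mathbf 1_{Q\le1}\big]
     \le\big((1-t)e^{t}\big)^{m/2}\Pr\{Q\le1\}.
\end{align*}
For $\tau=\pm t$, Jensen's inequality for the density $2s$ on $[0,1]$, together with
$t\le\sqrt3/4<15/32$, gives
\[
  \tau-\log(1+\tau)=\frac{\tau^2}{2}\int_0^1\frac{2s\,ds}{1+\tau s}
  \ge\frac{\tau^2/2}{1+2\tau/3}\ge\frac{8t^2}{21}=\frac{2\varepsilon^2}{7}.
\]
So the factors in front of $\Pr\{Q\ge1\}$ and $\Pr\{Q\le1\}$ are both at most
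$e^{-m\varepsilon^2/7}$. These two probabilities sum to one, which proves the second inequality
in~\eqref{eqn:two}. \qed

\medskip
The two-sided chi-square bound above has no factor $2$. This is known: it is the case of $\log Q$ in
an inequality for one-dimensional log-concave densities \citep[Section~5]{lovasz07}.

\section{Conclusion}\label{sec:conclusion}

The recovery theorem for dual random projection, including its constants and its iterative version,
follows from monotonicity of the gradient and from testing the projection in one random direction.
The proof does not use that $f$ is a sum over examples, so it applies to every differentiable convex
function whose gradients lie in a fixed $r$-dimensional subspace. \citet{zhang13} also give a
separate bound for full rank data, under additional assumptions on the loss and on $\w_*$. We have
not reproved that bound here.

\appendix
\section{Proof that~\eqref{eqn:m-old} implies~\eqref{eqn:m}}\label{app:m}

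The function $g(r)=(r+1)\log(2r)-3.4(r-1)$ is convex for $r\ge1$, since $g''(r)=(r-1)/r^2$. Its
values at $r=3,4,5$ are $0.367\ldots$, $0.197\ldots$ and $0.215\ldots$, so its minimum over the
positive integers is $g(4)>0$. For $c=0.27$ we have $7c<2$ and $7c\log6=3.386\ldots<3.4$. Hence
\[
  (r+1)\log\frac{2r}{\delta}\ \ge\ 3.4(r-1)+2\log\frac1\delta
  \ \ge\ 7c\Big((r-1)\log6+\log\frac1\delta\Big).
\]
Dividing by $c\,\varepsilon^2$ gives the claim. \qed

\end{document}
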